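# PÓLYA'S THEOREM WHEN ONLY HALF-SPACES ARE TESTED

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P_n$, $P$ be probabilities on a separable Banach space. We ask when convergence of $P_n(H)$ to $P(H)$ for each closed half-space $H$ is automatically uniform in $H$, and how many half-spaces have to be checked. Neither continuity nor tightness is assumed. Uniformity is automatic exactly when $P$ is carried by countably many finite dimensional flats. For such $P$, in infinite dimensions, exactly $\aleph_1$ half-spaces are needed. In $R^d$, finitely many give any prescribed accuracy $\epsilon>0$. For every $d\ge2$ their number has a bound independent of $P$ if $\epsilon>1/2$, and no such bound if $\epsilon<1/2$. If $P$ has all moments and a bounded density that is bounded away from zero on some ball, the number is $\epsilon^{-d+o(1)}$.

**Key words and phrases:** Pólya class, Pólya's theorem, half-space distance, Cramér–Wold device, bracketing, distribution-free bound, Radon transform.

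## 0. Foreword

Bickel and Millar (1992) call $\mathbf F$ a Pólya class for $P$ when pointwise convergence of measures on a test class $\mathbf F^*$ forces uniform convergence on $\mathbf F$. They state their criteria with $\mathbf F^*=\mathbf F$. Their geometric examples, however, assume weak convergence and null boundaries. They also observe that half-spaces in a Banach space need not form a Pólya class. What can be concluded about half-spaces from half-spaces alone?

Let $X$ be a real separable Banach space and $\mathbf H$ the class of its closed half-spaces. Put $\|Q-P\|=\sup_{H\in\mathbf H}|Q(H)-P(H)|$. Call $\mathbf F^*\subset\mathbf H$ an *$\epsilon$-test class* for $P$ if, for every sequence of Borel probabilities,

$$P_n(H)\to P(H)\quad\text{for all }H\in\mathbf F^* \tag{0.1}$$

implies

$$\limsup_n\|P_n-P\|\le\epsilon. \tag{0.2}$$

Let $N(\epsilon,P)$ be the least cardinality of such a class, when one exists. On the line, quantiles give $N(\epsilon,P)\le 2/\epsilon$ for every $P$.

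Section 2 identifies the $P$ for which $\mathbf H$ is a $0$-test class. In $R^d$ every $P$ qualifies, and $N(\epsilon,P)$ is finite for $\epsilon>0$. One might then expect a bound free of $P$, as on the line. The main result, in Section 3, is that for every $d\ge2$

$$\sup_P N(\epsilon,P)\ \begin{cases}=\infty,&0<\epsilon<1/2,\\<\infty,&\epsilon>1/2.\end{cases} \tag{0.3}$$

The threshold does not depend on the dimension. Behind it is a multiplicative statement: boundedly many tests keep $P_n(H)$ asymptotically below $2P(H)+\eta$ for all $H$, and the factor 2 is optimal. We do not decide the endpoint $\epsilon=1/2$. Section 4 gives applications and finds the growth exponent of $N(\epsilon,P)$ for regular densities.

## 1. Background

Write $Pf=\int f\,dP$, and $\Rightarrow$ for weak convergence. A *flat* is a finite dimensional affine subspace. Put

$$\alpha(P)=1-\sup\{P(L):L\text{ a flat}\}. \tag{1.1}$$

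A finite union of flats lies in a flat. Hence $\alpha(P)=0$ iff $P$ is carried by countably many flats.

The *span* of $\mathbf F^*$ is the linear span of its indicators and the constants. Under (0.1), $P_nu\to Pu$ for every $u$ in the span. Conversely, $\mathbf F^*$ is not an $\epsilon$-test class if some $Q$ agrees with $P$ on $\mathbf F^*$ and has $\|Q-P\|>\epsilon$.

### A. Historical examples

(A.1) **Continuous limits.** Pólya (1920) treated continuous limits on the line. Ranga Rao (1962) showed that $P_n\Rightarrow P$ gives $\|P_n-P\|\to0$ in $R^d$ when hyperplanes are $P$-null. Billingsley and Topsøe (1967) found the general criterion under weak convergence.

(A.2) **Larger test classes.** Continuity can be dropped if one assumes convergence on all Borel sets; see Stute (1976) and Elker, Pollard and Stute (1979). The decomposition along flats in Lemma 2.1 comes from this literature. Adams and Nobel (2012) and van Handel (2013) obtain finite bracketing for countable Vapnik–Chervonenkis classes, and more generally for separable universal Glivenko–Cantelli classes. Half-spaces have distribution-free brackets at every accuracy (Dutta, Ghosh and Moran (2022)). These brackets are not half-spaces, and (0.3) shows that the difference matters.

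(A.3) **Projections.** Cramér and Wold (1936) deduce weak convergence from convergence of projections. Cholaquidis and Hernández-Banadik (2026) give a version with fewer directions. Zaitsev (1998) showed that two planar laws can have uniformly close projections and distant distribution functions. Proposition 3.1 is a related instability, in which the two laws are told apart by a half-space.

(A.4) **Infinite dimensions.** The failure of uniform convergence over half-spaces goes back to Sazonov (1963); see also Plichko (2012).

### B. Statistical examples

(B.1) **Depth.** The norm $\|Q-P\|$ controls the half-space depth (Donoho and Gasko (1992)). Each test is one value of the distribution function of one projection. So $N(\epsilon,P)$ counts the one dimensional checks needed to guarantee accuracy $\epsilon$.

(B.2) **Sampling.** We use this consequence of the inequality of Vapnik and Chervonenkis (1971). For any probability on $R^n$ and $0<\eta\le1$, there is a sample of at most $C_n\eta^{-3}$ points whose empirical measure has error at most $\eta$ on all open half-spaces and all intersections of two of them.

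## 2. Conditions for H to be a Pólya class for P

**Lemma 2.1.** *There is a countable family $\mathbf L$ of flats such that every flat $E$ is covered, up to a $P$-null set, by members of $\mathbf L$ contained in $E$.*

**Proof.** Suppose a countable family of flats of dimension $<j$, with union $U$, works for all $E$ of dimension $<j$. Add the $j$-flats $L$ with $P(L\setminus U)>0$. Distinct $j$-flats meet in lower dimension, so these sets $L\setminus U$ are disjoint up to null sets. Hence only countably many flats are added. A $j$-flat that is not added is almost covered by its intersections with the earlier flats, and the induction hypothesis applies to each intersection. ∎

Fix functionals $m_1,m_2,\dots$ of norm at most 1 that separate the points of $X$.

**Proposition 2.1.** *Every $P$ has an $\alpha(P)$-test class of cardinality at most $\aleph_1$. If $\dim X<\infty$, it can be taken countable.*

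**Proof.** Include among the tests all half-spaces $\{\sum_{j\le r}q_jm_j\le q\}$ with $q_j,q$ rational. Put $T_r=(m_1,\dots,m_r)$. Under (0.1), the image laws under $T_r$ are tight and their rational projections converge. Hence they converge weakly.

Let $F$ be a closed subset of a flat. For large $r$, $T_r$ is injective on that flat, so $T_rF$ is closed and $T_r^{-1}(T_rF)\downarrow F$. Therefore

$$\limsup_n P_n(F)\le P(F). \tag{2.1}$$

Call such an $F$ *good* if $P_n(F)\to P(F)$. Unions and intersections of two good sets are good, by (2.1) and the identity $1_{F\cup F'}+1_{F\cap F'}=1_F+1_{F'}$.

We add tests that make each $L\in\mathbf L$ good. Testing both closed sides of a hyperplane gives convergence of its mass. In finite dimensions, it suffices to test finitely many hyperplanes whose intersection is $L$.

In infinite dimensions, write $L=\bigcap_j\{\ell_j=0\}$, with $\ell_j$ continuous and affine and $|\ell_j(x)|\le1+\|x\|$. Following a device of Klee (1958), put $f_s=\sum_j s^j\ell_j$. For $x\notin L$, the function $s\mapsto f_s(x)$ has finitely many zeros in $(0,1/2]$. Test the hyperplanes $\{f_s=0\}$ for $\aleph_1$ values of $s$ in this interval with $f_s\not\equiv0$.

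Each point lies in finitely many of the sets $A_s=\{f_s=0\}\setminus L$. So a finite measure charges only countably many of them. Given the sequence $\{P_n\}$, some tested $s$ therefore has $P(A_s)=P_n(A_s)=0$ for all $n$. For this $s$,

$$P_n(L)=P_n\{f_s=0\}\to P\{f_s=0\}=P(L).$$

Lemma 2.1 and (2.1) now show that every flat is good. By (2.1) again, $P_n|_L\Rightarrow P|_L$ for every flat $L$. We claim that

$$\sup_{H\in\mathbf H}|P_n(H\cap L)-P(H\cap L)|\to0. \tag{2.2}$$

Use induction on $\dim L$, dimension 0 being clear. Any sequence of traces can be written $H_n\cap L=\{g_n\le0\}$, with $g_n$ affine on $L$ and of norm 1. Along a subsequence, $g_n\to g$. The set $E=\{g=0\}$ is empty or a flat of lower dimension, so the induction hypothesis handles $H_n\cap E$.

Also $P_n|_{L\setminus E}\Rightarrow P|_{L\setminus E}$ on $L$, and the limit does not charge $E$. By the extended continuous mapping theorem, both $P_n(H_n\cap L\setminus E)$ and $P(H_n\cap L\setminus E)$ tend to $P\{x\in L:g(x)<0\}$. This proves (2.2).

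Since $P_n(L^c)\to P(L^c)$, we get $\limsup\|P_n-P\|\le P(L^c)$. Take the infimum over $L$. ∎

**Proposition 2.2.** *There are $P_n$ with $P_n(A)\to P(A)$ for every Borel set $A$ and $\|P_n-P\|\ge\alpha(P)/2$ for all $n$.*

**Proof.** Assume $\alpha(P)>0$, and let $\mu$ be the restriction of $P$ to the complement of $\bigcup\mathbf L$. It has mass $\alpha(P)$ and vanishes on flats. So for each $r$, $\mu^{r+1}$-almost every tuple $(x_0,\dots,x_r)$ is affinely independent.

Put $m^{(s)}=\sum_js^jm_j$ for $0<s<1$. For an affinely independent tuple, the analytic functions $s\mapsto m^{(s)}(x_i-x_0)$, $1\le i\le r$, are linearly independent. Hence $\det[m^{(s_j)}(x_i-x_0)]\ne0$ for almost every $(s_1,\dots,s_r)$. By Fubini's theorem, some map $T=(m^{(s_1)},\dots,m^{(s_r)})$ keeps almost every tuple affinely independent. The image of $\mu$ under $T$ then vanishes on hyperplanes of $R^r$.

By the ham sandwich theorem (Stone and Tukey (1942)), any $r$ Borel sets can therefore be $\mu$-bisected by one half-space. Take refining finite partitions that generate the Borel sets, and let $H_n$ bisect every cell of the $n$th. Put $P_n=P+(2\cdot1_{H_n}-1)\mu$. Martingale convergence gives $P_n(A)\to P(A)$ for every $A$, while $P_n(H_n)-P(H_n)=\alpha(P)/2$. ∎

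**Theorem 2.1.** *The class $\mathbf H$, with $\mathbf F^*=\mathbf H$, is a Pólya class for $P$ iff $\alpha(P)=0$. In that case:*

*(i) if $\dim X<\infty$, then $N(\epsilon,P)$ is finite for every $\epsilon>0$;*

*(ii) if $\dim X=\infty$, then $N(\epsilon,P)=\aleph_1$ for $0\le\epsilon<1$.*

**Proof.** The equivalence follows from the two propositions.

For (i), enumerate a countable $0$-test class. If no initial segment were an $\epsilon$-test class, there would be $Q_n$ within $1/n$ of $P$ on the first $n$ tests with $\|Q_n-P\|>\epsilon$. This is impossible.

For (ii), consider any countable class of tests. Choose $v_n\ne0$ annihilated by the functionals of the first $n$ tests. Translating $P$ by a large multiple of $v_n$ leaves those tests unchanged and gives $\|P_n-P\|\ge1-1/n$. So no countable class works, and Proposition 2.1 supplies one of cardinality $\aleph_1$. ∎

**Remark 2.1.** The bracketing criterion of Bickel and Millar (1992, Proposition 2.1) uses countably many tests. It therefore cannot give the Pólya property in case (ii) with half-space tests, even for a point mass.

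## 3. Distribution-Free Properties of Test Classes

In this section $X=R^d$. We begin with the obstruction.

**Proposition 3.1.** *Let $d\ge2$ and $K\ge d$. There is a law $P_K$ with a smooth, compactly supported density and the following property. For any $m$ half-spaces there are a probability $Q$ agreeing with $P_K$ on them, and a half-space $H$, such that*

$$P_K(H)=\frac12,\qquad Q(H)\ge1-\frac{dm}{2K}. \tag{3.1}$$

*Consequently $N(\epsilon,P_K)\ge(1-2\epsilon)K/d$.*

**Proof.** Take unit vectors $v_1,\dots,v_K$, any $d$ of which are independent. By compactness there is $\tau\in(0,1)$ such that, for every unit vector $\theta$, at most $d-1$ indices satisfy $|\langle\theta,v_j\rangle|\le2\tau$.

Let $B_j$ be the open ball of radius $\tau$ about $v_j$, and put $R=3/\tau$. Let $\pi_j$ be a smooth probability, symmetric about the origin and carried by $\pm R^jB_j$. Put $P_K=K^{-1}\sum_j\pi_j$.

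Say that the test $\{\langle\theta,z\rangle\le t\}$, where $|\theta|=1$, *spoils* $j$ if

$$|\langle\theta,v_j\rangle|\le2\tau\quad\text{or}\quad\tau R^j\le|t|\le2R^j.$$

These intervals for $|t|$ are disjoint, so each test spoils at most $d$ indices. We may assume $dm<K$, since otherwise $Q=P_K$ will do. Fix an index $s$ spoiled by no test. Form $Q$ by replacing $\pi_j$, for every unspoiled $j$, by equal masses at $\pm R^jv_s$.

No test notices the replacement. If $|t|<\tau R^j$, both measures give the test mass $1/2$. If $|t|>2R^j$, both give it mass $1$ when $t>0$ and $0$ when $t<0$.

Finally, let $H$ have the line through $0$ and $v_s$ in its boundary. Every $\pi_j$ gives it mass $1/2$, and every replacement gives it mass 1. ∎

The example doubles the mass of a half-space. With suitable tests nothing worse can happen, in any dimension.

**Theorem 3.1.** *For each $d$ there are constants $C,A$ with the following property. For every probability $P$ on $R^d$ and $0<\eta\le1$, there is a class $\mathbf F^*$ of at most $C\eta^{-A}$ half-spaces for which (0.1) implies*

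$$\limsup_n\ \sup_{H\in\mathbf H}\{P_n(H)-2P(H)\}\le\eta. \tag{3.2}$$

*In particular $N(1/2+\eta,P)\le C\eta^{-A}$.*

Together with Proposition 3.1 this proves (0.3). The proof uses the following homogeneous form of a sampling argument of Barron (1992).

**Lemma 3.1.** *Let $\phi$ be smooth on $R^n$ and vanish outside $[-2,2]^n$, with derivatives of orders $0,\dots,n+1$ bounded by $M\ge1$. Put $g(x,y)=\operatorname{sgn}(y)\phi(x/y)$ for $y\ne0$, and $g(x,0)=0$. For $0<\eta\le1$, some linear combination of at most $C_n(M/\eta)^3$ functions $\operatorname{sgn}(\langle\theta,x\rangle-ty)$ is within $\eta$ of $g$ everywhere on $R^{n+1}$.*

**Proof.** Fourier inversion in polar coordinates gives $\phi(x)=\int_{S^{n-1}}f_\theta(\langle\theta,x\rangle)\,d\theta$, where

$$f_\theta(t)=\tfrac12(2\pi)^{-n}\int_R\hat\phi(\rho\theta)|\rho|^{n-1}e^{i\rho t}d\rho.$$

The function $f_\theta$ is real and tends to 0 at $\pm\infty$. The Fourier transform of $f_\theta'$ is a constant multiple of $G(\rho)=\rho|\rho|^{n-1}\hat\phi(\rho\theta)$. Since $|G|+|G'|\le C_nM/(1+|\rho|)$, Cauchy–Schwarz and Plancherel give $\|f_\theta'\|_1\le C_nM$.

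Thus $d\nu=\frac12f_\theta'(t)\,dt\,d\theta$ has total variation at most $C_nM$, and

$$g(x,y)=\int\operatorname{sgn}(\langle\theta,x\rangle-ty)\,d\nu(\theta,t).$$

For $y\ne0$ this follows from $f_\theta(s)=\frac12\int\operatorname{sgn}(s-t)f_\theta'(t)dt$. For $y=0$ it follows from $\int f_\theta'=0$.

As a function of $(\theta,t)$, the integrand is zero or a difference of indicators of two open half-spaces. Apply (B.2) to the normalized positive and negative parts of $\nu$. ∎

**Proof of Theorem 3.1.** Constants depend only on $d$. We construct $\mathbf F^*$ and a finite subset of its span in which every $H\in\mathbf H$ has a majorant $u$ with

$$u\ge1_H\ \text{ everywhere},\qquad Pu\le2P(H)+C\eta. \tag{3.3}$$

This gives (3.2) after rescaling $\eta$.

*Step 1. Reduction to finitely many cones.* This step is a form of the random sampling method of Clarkson (1987). By (B.2), there is a set $S$ of at most $C\eta^{-3}$ points that meets every wedge $\{y>0>y'\}$ of probability greater than $\eta$. Here $y,y'$ are nonconstant affine functions. Add $d+1$ affinely independent points to $S$. For each hyperplane spanned by points of $S$, choose an affine equation $y$. Let $\Lambda$ consist of these $y$ and their negatives, so that $|\Lambda|\le C\eta^{-3d}$.

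Let $H=\{\ell\ge0\}$. Consider the affine functions whose sign at each point of $S$ is either zero or the sign of $\ell$. They form a pointed polyhedral cone that contains $\ell$, and its extreme rays are generated by members of $\Lambda$. By Carathéodory's theorem,

$$\ell=\sum_{i=1}^k\lambda_iy_i,\qquad\lambda_i>0,\quad y_i\in\Lambda,\quad k\le d+1, \tag{3.4}$$

with all $y_i$ in that cone. No wedge $\{y_i>0>y_j\}$ meets $S$, so

$$P\{y_i>0>y_j\}\le\eta\quad\text{for all }i,j. \tag{3.5}$$

*Step 2. The tests.* Fix a tuple $(y_1,\dots,y_k)$ from $\Lambda$, with $k\le d+1$. Choose $\delta\in(0,1)$ so small that

$$w=\sum_i\big(1\{0<|y_i|<\delta\}+1\{|y_i|>1/\delta\}\big)$$

has $Pw\le\eta$. Put $D=\{w\ge1\}$ and $r_0=\delta^2/2$.

Using quantiles, choose $T\subset(0,\infty)$ with $|T|\le k^2/\eta$ such that

$$P\{y_j\ne0,\ y_i/y_j\in I\}\le\eta \tag{3.6}$$

for all $i\ne j$ and every interval $I\subset(0,\infty)$ disjoint from $T$.

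Fix a smooth $\chi:R\to[0,1]$, equal to 1 on $[0,1]$ and supported in $(-1/(2k),1+\eta)$. It can be chosen with $p$th derivative bounded by $C\eta^{-p}$ for $p\le k$. For each $j$ and each choice of $r_{ij}\in T\cup\{r_0\}$, $i\ne j$, define

$$g_j=\operatorname{sgn}(y_j)\prod_{i\ne j}\chi\Big(\frac{y_i}{r_{ij}y_j}\Big), \tag{3.7}$$

with $g_j=0$ where $y_j=0$.

If $k\ge2$, apply Lemma 3.1 with $x=(y_i/r_{ij})_{i\ne j}$ and $y=y_j$. It gives a combination $\tilde g_j$ of at most $C\eta^{-3(k+1)}$ signs of affine functions with $|\tilde g_j-g_j|\le\eta$. If $k=1$, take $\tilde g_1=g_1$.

The sign of an affine function is a constant or a difference of indicators of closed half-spaces. Let $\mathbf F^*$ contain the half-spaces needed to put $w$ and all the $\tilde g_j$ in its span, for every tuple. Their number is at most $C\eta^{-A}$, for some $A$ depending only on $d$.

*Step 3. Choice of the ratios.* Return to $\ell$ in (3.4). Put $\mu_i=2^{U_i}\lambda_i$, with $U_i$ independent and uniform on $[0,1]$. For $i\ne j$, a fixed positive number lies in

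$$J_{ij}=\Big(\frac{\mu_j}{(1+\eta)\mu_i},\ \frac{\mu_j}{\mu_i}\Big]$$

with probability at most $\log_2(1+\eta)\le2\eta$. We can therefore fix $\mu_i\in[\lambda_i,2\lambda_i]$ with

$$\sum_{i\ne j}P\{y_j\ne0,\ y_i/y_j\in J_{ij}\}\le2k^2\eta.$$

Let $r_{ij}$ be the largest of $r_0$ and the elements of $T$ not exceeding $\mu_j/((1+\eta)\mu_i)$. By (3.6),

$$\sum_{i\ne j}P\{y_j\ne0,\ r_{ij}<y_i/y_j\le\mu_j/\mu_i\}\le3k^2\eta. \tag{3.8}$$

Use these ratios in (3.7), and put $g=\sum_jg_j$.

*Step 4. The majorant.* Consider a point outside $D$ at which $g_j\ne0$. Then

$$-\frac1{2k}\frac{\mu_j}{\mu_i}<\frac{y_i}{y_j}<\frac{\mu_j}{\mu_i}\qquad(i\ne j). \tag{3.9}$$

If $r_{ij}\ne r_0$, this follows from the support of $\chi$. If $r_{ij}=r_0$, then $|y_i/y_j|<\delta^2$, which outside $D$ forces $y_i=0$.

By (3.9), $j$ is the unique maximizer of $\mu_i|y_i|$. So at most one $g_j$ is nonzero at the point. Moreover,

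$$\frac{\ell}{y_j}\ge\frac{\mu_j}2-(k-1)\frac{\mu_j}{2k}>0,$$

so $g_j$ has the sign of $\ell$. Outside $D$ we therefore have $|g|\le1$ and $1+g\ge1_H$. On $D$ we have $|g|\le k$. Hence

$$u=1+\sum_j\tilde g_j+k\eta+kw\ \ge\ 1+g+kw\ \ge\ 1_H$$

everywhere. As $H$ varies, $u$ ranges over a finite subset of the span of $\mathbf F^*$.

*Step 5. Its integral.* Take a point with $\ell<0$ that lies outside $D$ and outside the events in (3.5) and (3.8). All $y_i$ are nonpositive there, and some are negative. Let $j$ maximize $\mu_j|y_j|$. Then $0\le y_i/y_j\le\mu_j/\mu_i$, and so $0\le y_i/y_j\le r_{ij}$, for every $i\ne j$. Thus $g=g_j=-1$ at this point. It follows that

$$P(1+g)\le2P(H)+(k+1)\eta+4k^2\eta.$$

Since $u\le1+g+kw+2k\eta$, this proves (3.3), and hence (3.2).

An open half-space is an increasing union of closed ones, so (3.2) holds for open half-spaces too. For either kind $G$, the difference $P_n(G)-P(G)$ is at most $1-P(G)$. It is also at most $P(G)+\eta+o(1)$, uniformly in $G$. Averaging these two bounds and taking complements gives $\limsup\|P_n-P\|\le(1+\eta)/2$. ∎

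**Remark 3.1.** Step 1 and the inclusion $\{\ell>0\}\subset\bigcup_i\{y_i>0\}$ already give (3.2) with the factor $d+1$. The gain comes from the functions $g_j$. They are odd in $y$, which lets Lemma 3.1 express them through half-spaces with a cost independent of the ratios $r_{ij}$.

## 4. Applications

**Example 4.1.** *Random measures.* Let $\widehat P_n$ be random probabilities on $R^d$, and let $P$ be arbitrary. Suppose $\widehat P_n(H)\to P(H)$ a.s. for each half-space $H$. Then $\|\widehat P_n-P\|\to0$ a.s., because the test class of Proposition 2.1 is countable.

**Example 4.2.** *Balls and polynomial inequalities.* Let $W$ be a finite dimensional space of measurable functions that contains the constants. A basis of $W$ maps the sets $\{f\le0\}$, $f\in W$, to traces of half-spaces. So these sets form a Pólya class for every $P$ when tested on themselves. They also satisfy (3.2), with constants depending only on $\dim W$.

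**Example 4.3.** *Arbitrarily many tests.* Let $d\ge2$, and let $\varphi$ be any nonincreasing positive function on $(0,1/8]$. Take $P=\sum_{l\ge1}2^{-l}P_{K_l}$, with $K_l\ge\max\{d,\,2d\,\varphi(2^{-l-3})\}$. For $2^{-l-3}<\epsilon\le2^{-l-2}$, apply Proposition 3.1 to the $l$th component. This gives $N(\epsilon,P)\ge K_l/(2d)\ge\varphi(\epsilon)$. So even for one absolutely continuous law, the finite numbers in Theorem 2.1(i) can grow at any prescribed speed.

**Example 4.4.** *Regular densities.* The next result covers the normal law and the uniform law on a convex body.

**Theorem 4.1.** *Let $d\ge2$. Suppose $P$ has finite moments of all orders and a bounded density on $R^d$ that is bounded away from zero on some ball. Then*

$$N(\epsilon,P)=\epsilon^{-d+o(1)}\quad\text{as }\epsilon\downarrow0.$$

**Remark 4.1.** Siegel and Xu (2021) determine the order of linear approximation of half-space indicators in $L^2$. Their lower bound does not apply directly here. Our problem involves $L^1$ errors, and nearly coincident tests may be combined with arbitrarily large coefficients. Step 3 deals with such clusters. It uses the fact that a generic projection distorts a finite set only polynomially, as in Carrière, Cuturi and Oudot (2017).

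**Proof of Theorem 4.1.**

*Step 1. Upper bound.* Choose $R\ge1$, with $R=\epsilon^{-o(1)}$, so that $w=\sum_i1\{|z_i|>R\}$ has $Pw\le\epsilon$. Put $\sigma=\epsilon R^{1-d}$. Test the $2d$ half-spaces defining $[-R,R]^d$. Also test $\{\langle\theta,z\rangle\le t\}$, with $\theta$ in a $\sigma/(R\sqrt d)$-net of the sphere and $t\in\sigma Z$, $|t|\le CR$. This uses at most $CR^{d^2}\epsilon^{-d}$ tests.

On the cube, each $H$ lies between parallel tests $H^-\subset H^+$ at distance at most $4\sigma$. Hence $1_{H^-}-w\le1_H\le1_{H^+}+w$. These brackets have $P$-width at most $C\epsilon$, and the upper bound follows.

*Step 2. A perturbation that the tests hardly see.* After an affine change of variables, the density is at least $c_0>0$ on a ball about the origin whose radius is as large as we need, depending only on $d$.

Represent $m$ given tests by points $p_i=(\theta_i,t_i)$ of $S^{d-1}\times R$. We may assume $m$ large. A volume count gives a point of $S^{d-1}\times[-1,1]$ at distance at least $cm^{-1/d}$ from all $\pm p_i$. After a rigid motion, this point is $p_0=(e_d,0)$, and all $\pm p_i$ are at distance at least $10r$ from it, where $r=c'm^{-1/d}$.

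Fix $\gamma>0$ and an integer $a$ with $\gamma(a+1)>2d+2+\gamma$. Put $\delta=r^{1+\gamma}$. Write $z=(x,y)\in R^{d-1}\times R$ and define

$$h(x,y)=\chi(x)\Psi^{(a)}(y/\delta).$$

Here $\chi$ and $\Psi$ are smooth and supported within distance $1/2$ of the origin. We choose them with $\int\chi\ne0$, $\Psi^{(a-1)}(0)\ne0$ and $|h|\le1$.

Let $F(\theta,t)$ be the integral of $h$ over $\{\langle\theta,z\rangle\le t\}$. Since $\int h=0$, the function $F$ is odd and vanishes for $|t|\ge1$. Also $|F(p_0)|=c\delta$, and

$$F(\theta,t)=\frac1{2\pi}\int\hat h(\rho\theta)\frac{e^{i\rho t}}{i\rho}\,d\rho.$$

Write $\theta=(\theta',\theta_d)$. If $|\theta'|\ge r$, the decay of $\hat\chi$ and the zero of order $a$ of the transform of $\Psi^{(a)}$ give

$$|F|+|\nabla F|\le C\delta^{a+1}\int\frac{|\rho|^a+|\rho|^{a-1}}{(1+r|\rho|)^{a+2}}\,d\rho\le C(\delta/r)^{a+1}. \tag{4.1}$$

If $|\theta'|<r$ and $|t|>r$, the hyperplane misses the support of $h$, so $F=0$. Thus (4.1) holds at all points at distance at least $5r$ from $\pm p_0$.

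For $p,p'\in\{\pm p_i\}$, use the gradient bound when $|p-p'|\le r$ and the bound on $|F|$ otherwise. This gives

$$|F(p)|\le L,\qquad|F(p)-F(p')|\le L|p-p'|,\qquad L=Cr^{-1}(\delta/r)^{a+1}. \tag{4.2}$$

*Step 3. Exact correction.* We construct $k$, supported in a ball of radius $C_d$, with

$$\int k=0,\qquad\int_{\langle\theta_i,z\rangle\le t_i}k=F(p_i)\ \ (i\le m),\qquad\|k\|_\infty\le Cm^2L. \tag{4.3}$$

Take an even Lipschitz partition of unity on the sphere whose $l$th member vanishes unless $|\theta_l|\ge1/(2\sqrt d)$. Multiplying $F$ by one member preserves (4.2) up to a constant. It suffices to treat one such piece, say $l=d$, and add the results. We again call the piece $F$.

By oddness we may take all $\theta_{id}\ge0$, and we may assume the $p_i$ distinct. Call $i$ *active* if $F(p_i)\ne0$. For $\theta_{id}>0$ and $x\in[-1,1]^{d-1}$, the $i$th hyperplane has height

$$y_i(x)=(t_i-\langle\theta_i',x\rangle)/\theta_{id}.$$

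Active indices satisfy $|t_i|<1$ and $|y_i(x)|\le R_0$, where $R_0$ depends only on $d$.

Put $\kappa_i=1/\theta_{id}\ge1$ and $q_i=\kappa_ip_i$. The coefficient vector of $y_i-y_j$ has norm $|q_i-q_j|$. We have $|\kappa_i-\kappa_j|\le|q_i-q_j|$ and

$$\kappa_j(p_i-p_j)=(\kappa_j-\kappa_i)p_i+q_i-q_j.$$

Hence $|p_i-p_j|\le3|q_i-q_j|$ when $i$ is active.

An affine function with coefficient norm 1 has modulus below $s$ on a subset of the cube of volume at most $Cs$. So there is a set $G$, filling at least half of the cube, on which

$$|y_i(x)-y_j(x)|\ge cm^{-2}|p_i-p_j| \tag{4.4}$$

for all active $i$ and all $j$ with $\theta_{jd}>0$.

For $x\in G$, let $\Phi_x$ be the piecewise linear function that takes the value $F(p_i)$ at $y_i(x)$ and vanishes for $|y|\ge R_0+1$. By (4.2) and (4.4), it is well defined and its slopes are at most $Cm^2L$ in modulus. Put

$$k(x,y)=1_G(x)\Phi_x'(y)/\operatorname{vol}(G).$$

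Integrating first in $y$ gives (4.3). This includes the tests with $\theta_{id}=0$, for which both sides vanish.

*Step 4. Conclusion.* By the choice of $a$,

$$\|k\|_\infty\le Cr^{\gamma(a+1)-2d-1}=o(\delta).$$

For large $m$, $dQ=dP+\frac12c_0(h-k)\,dz$ is therefore a probability, and it agrees with $P$ on all $m$ tests. On the half-space $p_0$ the two differ by at least $c\delta$, which is of order $m^{-(1+\gamma)/d}$. Hence $N(\epsilon,P)\ge c_\gamma\epsilon^{-d/(1+\gamma)}$ for small $\epsilon$. Since $\gamma>0$ is arbitrary, the theorem follows. ∎

## References

Adams, T. M. and Nobel, A. B. (2012). Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli* **18**, 1310–1319.

Barron, A. R. (1992). Neural net approximation. *Proc. Seventh Yale Workshop on Adaptive and Learning Systems*, 69–72.

Bickel, P. J. and Millar, P. W. (1992). Uniform convergence of probability measures on classes of functions. *Statist. Sinica* **2**, 1–15.

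Billingsley, P. and Topsøe, F. (1967). Uniformity in weak convergence. *Z. Wahrsch. verw. Gebiete* **7**, 1–16.

Carrière, M., Cuturi, M. and Oudot, S. (2017). Sliced Wasserstein kernel for persistence diagrams. *Proc. 34th International Conference on Machine Learning*.

Cholaquidis, A. and Hernández-Banadik, M. (2026). Weak convergence from projected laws on a positive-measure set of directions. arXiv:2604.10310.

Clarkson, K. L. (1987). New applications of random sampling in computational geometry. *Discrete Comput. Geom.* **2**, 195–222.

Cramér, H. and Wold, H. (1936). Some theorems on distribution functions. *J. London Math. Soc.* **11**, 290–294.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20**, 1803–1827.

Dutta, K., Ghosh, A. and Moran, S. (2022). Uniform brackets, containers, and combinatorial Macbeath regions. *Proc. 13th Innovations in Theoretical Computer Science Conference*.

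Elker, J., Pollard, D. and Stute, W. (1979). Glivenko–Cantelli theorems for classes of convex sets. *Adv. Appl. Probab.* **11**, 820–833.

Klee, V. (1958). On the Borelian and projective types of linear subspaces. *Math. Scand.* **6**, 189–199.

Plichko, A. (2012). On uniform continuity of convex bodies with respect to measures in Banach spaces. arXiv:1208.6407.

Pólya, G. (1920). Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem. *Math. Z.* **8**, 171–181.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33**, 659–680.

Sazonov, V. V. (1963). On the Glivenko–Cantelli theorem. *Theory Probab. Appl.* **8**, 282–285.

Siegel, J. W. and Xu, J. (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

Stone, A. H. and Tukey, J. W. (1942). Generalized "sandwich" theorems. *Duke Math. J.* **9**, 356–359.

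Stute, W. (1976). On a generalization of the Glivenko–Cantelli theorem. *Z. Wahrsch. verw. Gebiete* **35**, 167–175.

van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* **155**, 911–934.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.

Zaitsev, A. Yu. (1998). Instability of the inversion of the Radon transform. *J. Math. Sci.* **88**, 53–58.
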